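\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}

\title{\bf Robust Push-Sum With Arbitrarily Long Link Outages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that robust asynchronous push-sum needs no bound on the outages of individual links. On a directed graph with $n$ nodes and out-degrees at most $\Delta$, it converges to the average if every link delivers infinitely often, the links delivering in each block of time form a strongly connected graph, and the $k$-th group of $n$ blocks lasts at most $c\log_{\Delta+1}k$ steps for some $c<2$ and all large $k$. For every $\Delta\le n/2$ we construct an example showing that the constant $2$ cannot be increased. We also show that strong connectivity cannot be weakened to the existence of a root, and we determine the worst-case bias caused by links that never deliver.
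\end{abstract}

\section{Introduction}

Suppose that $n$ agents wish to compute the average of their values by sending messages over the links of a directed graph. When no message is lost, this can be done with the push-sum algorithm of \cite{kempe}. The set of links in use may change with time, as long as the links used in each block of bounded length form a strongly connected graph \cite{nedic}. No particular link ever has to work.

Lost messages bias the result of push-sum \cite{hendrickx}. The remedy found in \cite{hadjicostis} is to transmit running sums, so that one successful message makes up for all earlier failures of the same link. This robust algorithm was first analyzed for random packet drops, and almost sure rates for random models can be found in \cite{gerencser,szemeredi}. Deterministic guarantees are available for synchronous updates \cite{su}, for one update at a time \cite{bof}, and for asynchronous updates with delays \cite{spiridonoff}. Each of them bounds the number of consecutive failures of \emph{every} link.

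For ordinary consensus, the blocks may grow at a small logarithmic rate \cite{lorenz}, while faster growth can prevent agreement \cite{moreau}. Olshevsky, Paschalidis and Spiridonoff \cite{ops} obtained logarithmic conditions for push-sum and for its robust, fully asynchronous version. If $\lambda_k$ is the total length of the $k$-th group of $n$ blocks, their main theorem gives convergence of the robust algorithm when $\lambda_k\le\frac16\log_n(k+T)$ for some $T$ and all large $k$. However, their results use two different notions of a block. For ordinary consensus and push-sum, the links that work in a block only have to be strongly connected. For the robust algorithm, every link of the network has to deliver in every block. Thus one very bad link voids the guarantee, even if the rest of the network is perfect.

The stronger requirement plays a real part in the proof. A node cannot tell that one of its links is down, and keeps assigning mass to it. During a long outage nearly all of the mass can become trapped on that link. The denominators of the algorithm then have no lower bound in terms of the block lengths, and the trapped mass overwhelms the network when it is released.

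In this paper we ask how far the main theorem of \cite{ops} can be extended in spite of this. We prove that strongly connected blocks suffice, provided that every link delivers infinitely often and
\begin{equation}\label{eq:growth}
\limsup_{k\to\infty}\frac{\lambda_k}{\log_{\Delta+1}k}<2,
\end{equation}
where $\Delta\le n-1$ bounds the out-degrees. To our knowledge, this is the first deterministic guarantee for the algorithm that allows outages of arbitrary lengths. We then construct, for every $n$ and every $\Delta\le n/2$, an example with $\lambda_k=2\log_{\Delta+1}k+O(\ln\ln k)$ in which all other hypotheses hold and every estimate oscillates forever. Hence, with strongly connected blocks, the best constant that can take the place of $1/6$ is $2+O(1/\ln n)$.

Our proof replaces the lower bound on the denominators by the observation that units of mass which take the same route cannot overtake each other. This makes the chances of avoiding the broken links comparable from all starting points, uniformly over schedules. Passing from such a comparison to the mixing of a conditioned Markov chain is a known technique in filtering and quasi-stationarity \cite{delmoral,champagnat}. The representation of undelivered mass by buffers is from \cite{hadjicostis,ops}. Like the example of slow consensus in \cite{degree}, our construction lets a random walk change sides only by taking many self-loops.

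Section \ref{sec:form} describes the algorithm and our assumption. The convergence theorem is proved in Section \ref{sec:conv}, and the matching example is given in Section \ref{sec:example}. Section \ref{sec:other} examines the remaining two hypotheses, and Section \ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:form}

\subsection{Notations and Definitions}

Let $\cG=(\cN,\cE)$ be a strongly connected directed graph without self-loops, with $n\ge2$ nodes and $m$ links. The link $(i,j)$ has \emph{tail} $i$ and \emph{head} $j$. The out-degree $d_i$ of every node is at most $\Delta$, and we write
\[
\alpha=\frac1{\Delta+1}.
\]
A set $F\subseteq\cE$ is \emph{removable} if $(\cN,\cE\setminus F)$ is strongly connected.

Step $t$ leads from time $t$ to time $t+1$. A \emph{schedule} specifies, for every step, which nodes are awake and which links \emph{deliver}. A link can deliver only if its tail is awake. A link is \emph{silent} in $[s,t)$ if it delivers at none of the steps $s,\dots,t-1$, and a set of links is silent if all its members are. A link is \emph{dead} if it delivers only finitely many times. The set of dead links is denoted by $\cD$.

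Given positive integers $b_1,b_2,\dots$, let
\[
\mu_k=b_1+\dots+b_k,\qquad \nu_k=\mu_{kn},\qquad \lambda_k=\nu_k-\nu_{k-1},
\]
with $\mu_0=0$. The steps in $[\mu_{k-1},\mu_k)$ form \emph{block} $k$, and those in $[\nu_{k-1},\nu_k)$ form \emph{period} $k$. Thus a period consists of $n$ blocks.

For a row stochastic matrix $P$, let $\delta(P)$ be the largest total variation distance between two of its rows, that is,
\[
\delta(P)=1-\min_{p,p'}\sum_q\min\{P(p,q),P(p',q)\}.
\]
Multiplication by a stochastic matrix does not increase the total variation distance between two distributions, and $\delta(PP')\le\delta(P)\delta(P')$ \cite{seneta}.

\subsection{Problem Formulation}

Node $i$ starts with a real value $x_i^0$ and runs Algorithm \ref{alg}, which is the algorithm of \cite{ops}. Its estimate of the average at time $t$ is $z_i^t=x_i^t/y_i^t$.

\begin{algorithm}[ht]
\caption{Robust asynchronous push-sum}\label{alg}
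\begin{algorithmic}[1]
\STATE Set $y_i=1$ for all $i$, and set all counters $\sigma_i,\rho_{ji}\in\mathbb{R}^2$ to zero.
\FOR{$t=0,1,2,\dots$}
\STATE Every awake node $i$ divides $(x_i,y_i)$ by $d_i+1$, adds the result to $\sigma_i$, and broadcasts $\sigma_i$.
\STATE For every link $(i,j)$ that delivers, node $j$ adds $\sigma_i-\rho_{ji}$ to $(x_j,y_j)$ and sets $\rho_{ji}=\sigma_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We study it under the connectivity assumption that \cite{ops} uses for networks without losses.

\begin{assumption}\label{as:conn}
For every $k$, the links that deliver at least once in block $k$ form a strongly connected graph on $\cN$.
\end{assumption}

In particular, every node wakes up in every block, and any set of links that is silent throughout a block is removable.

We regard a link $e=(i,j)$ as a buffer holding the undelivered mass $(x_e,y_e)=\sigma_i-\rho_{ji}$, and call the elements of $\cP=\cN\cup\cE$ \emph{places}. The flow of mass is described by a random \emph{token}. A token at a sleeping node stays there. A token at an awake node $i$ either stays or enters one of the out-links of $i$, each option having probability $1/(d_i+1)\ge\alpha$. When a link delivers, a token in it moves to its head, even if it entered in the same step. Let $K^{s,t}(p,q)$ be the probability that a token at place $p$ at time $s$ is at place $q$ at time $t$. Algorithm \ref{alg} gives
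\begin{equation}\label{eq:flow}
x_q^t=\sum_{p\in\cP}x_p^sK^{s,t}(p,q),\qquad
y_q^t=\sum_{p\in\cP}y_p^sK^{s,t}(p,q).
\end{equation}

A place $p$ is \emph{occupied} at time $t$ if $y_p^t>0$, and we then put $z_p^t=x_p^t/y_p^t$. Otherwise it is \emph{empty}, and \eqref{eq:flow} with $s=0$ shows that $x_p^t=0$. Nodes are always occupied, and a link is empty right after it delivers. Finally, for $F\subseteq\cE$ define
\[
X_F^t=\sum_{p\notin F}x_p^t,\qquad Y_F^t=\sum_{p\notin F}y_p^t,\qquad
Z_F^t=\frac{X_F^t}{Y_F^t},\qquad h_F^{s,t}(p)=\sum_{q\notin F}K^{s,t}(p,q),
\]
where the sums range over places.

\section{Convergence Under Link Outages}\label{sec:conv}

Our first result removes all restrictions on the lengths of the outages.

\begin{theorem}\label{th:conv}
Suppose that Assumption \ref{as:conn} and condition \eqref{eq:growth} hold. Then there is a probability vector $\pi$, depending on the schedule but not on $x^0$, such that
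\[
\lim_{t\to\infty}z_i^t=\sum_{j\in\cN}\pi_jx_j^0\quad\text{for all }i\in\cN,
\qquad\text{and}\qquad
\min_j\pi_j\ge\frac{\alpha^{n|\cD|}}{n}.
\]
In particular, if every link delivers infinitely often, then all estimates converge to the average of $x^0$.
\end{theorem}

The proof uses five lemmas, in all of which Assumption \ref{as:conn} is in force.

We say that a token at a node is \emph{steered} along a walk if, at every node of the walk, it enters the next link as soon as that node wakes up. For a walk with $j$ links this event has probability at least $\alpha^j$, however long it takes. The motion of a steered token is deterministic: it crosses each link at the first delivery of that link after its arrival at the tail. The empty walk arrives at the starting node at the starting time. Our first lemma is the usual reachability count, as in \cite[Lemma 1]{ops}, for steered tokens.

\begin{lemma}\label{lem:steer}
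Suppose a token is at node $i$ at a time $t\le\mu_k$.
\begin{itemize}
\item[(a)] For every $j\ge0$, there are at least $\min\{n,j+1\}$ nodes at which it can be made to arrive during $[t,\mu_{k+j}]$ by steering it along a walk with at most $j$ links.
\item[(b)] If the link $e$ is silent in $[t,\mu_{k+n})$, then $K^{t,\mu_{k+n}}(i,e)\ge\alpha^n$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is clear for $j=0$. If the set of nodes obtained for $j$ is not $\cN$, some link leaving it delivers in block $k+j+1$, and appending this link to the walk to its tail adds a node. For (b), steer the token to the tail of $e$ by time $\mu_{k+n-1}$, and let it enter $e$ at the next wake-up of that node. This happens in block $k+n$ at the latest.
\end{proof}

The next lemma takes the place of a lower bound on $y_i^t$. A \emph{random route} from a place $p$ is an infinite sequence of places starting with $p$, in which every node is followed by a uniformly chosen out-link and every link by its head. Let $\chi_F(p,q)$ be the probability that this route reaches $q$ before any link of $F$. This number depends only on the graph.

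\begin{lemma}\label{lem:follow}
Let $F$ be removable and silent in $[s,t)$. Then for all places $p,q\notin F$,
\begin{equation}\label{eq:harnack}
h_F^{s,t}(p)\ \ge\ \chi_F(p,q)\,h_F^{s,t}(q)\ \ge\ \alpha^nh_F^{s,t}(q)\ >\ 0.
\end{equation}
If moreover $x_p^s\ge0$ for all $p\notin F$, then $Z_F^t\ge\alpha^nZ_F^s$.
\end{lemma}

\begin{proof}
The motion of a token can be generated from a random route and an independent family of coins, one for each node and step. The coin of node $i$ says ``leave'' with probability $d_i/(d_i+1)$. A token at an awake node enters the next link of its route when the coin says so.

Fix a route and the coins, and number the positions on the route so that nodes are even and links are odd. Let $\Phi$ map the position of a token before a given step to its position after the step. If the link at position $2l+1$ delivers, then $\Phi(2l)\le2l+2=\Phi(2l+1)$. If it does not, then $\Phi(2l)\le2l+1=\Phi(2l+1)$. In both cases $\Phi(2l+1)\le2l+2\le\Phi(2l+2)$. Hence $\Phi$ is nondecreasing, and a token never passes another one that uses the same route and coins.

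Start a token at $p$, and condition on its route reaching $q$ before $F$. The part of the route that begins at the first occurrence of $q$ is a random route from $q$. Start a second token at that position, also at time $s$. Neither token can cross a link of $F$ before time $t$. So if the second token is outside $F$ at time $t$, it has not reached the first link of $F$ on the route, and neither has the first token. This proves the first inequality.

Since $F$ is removable, a route can get from $p$ to $q$ outside $F$ with at most $n$ choices of links. Thus $\chi_F(p,q)\ge\alpha^n$. A token at a node may stay there, so $h_F^{s,t}$ is positive at nodes, and therefore at all places outside $F$. Finally, \eqref{eq:flow} gives
\[
X_F^t\ge X_F^s\min_{p\notin F}h_F^{s,t}(p),\qquad
Y_F^t\le Y_F^s\max_{p\notin F}h_F^{s,t}(p),
\]
which proves the last claim.
\end{proof}

Let $F$ be silent in $[s,t)$. We call this interval \emph{$\beta$-merging outside $F$} if, for any two places $p,p'\notin F$, there are a time $t'\in[s,t]$ and a place $q\notin F$ with
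\[
K^{s,t'}(p,q)\ge\beta\qquad\text{and}\qquad K^{s,t'}(p',q)\ge\beta.
\]
The next two lemmas produce merging intervals. The first applies when the links outside $F$ deliver promptly, and it is the source of the constant $2$.

\begin{lemma}\label{lem:prompt}
Let $R\ge1$ be an integer, and consider $m+R+1$ consecutive periods, each of length at most $\ell$. Suppose that $F$ is silent in all of them, and that every other link delivers during the first $m$ of them. Then the interval formed by these periods is $\beta$-merging outside $F$, where
\[
\beta=\frac{\alpha^{nR+n+L}}{n+m},\qquad L=\Big(1+\frac mR\Big)\frac\ell2 .
\]
\end{lemma}

\begin{proof}
Let the interval begin at time $s$, and let its first $m$ periods end at time $\mu_k$. Start two tokens at $p,p'\notin F$ at time $s$. Each of them first finds itself at a node at a deterministic time, which is at most $\mu_k$.

For $0\le j\le nR$, call $(i,t)$ a \emph{$j$-visit} of the first token if $t\le\mu_{k+j}$ and the token can be steered from that first node, along at most $j$ links, so as to arrive at node $i$ at time $t$. Every visit satisfies $K^{s,t}(p,i)\ge\alpha^{nR}$. Let $a_j$ be the largest time of a $j$-visit, so that $a_0\le\dots\le a_{nR}$. For $j\le l$, apply Lemma \ref{lem:steer}(a) to a $j$-visit at time $a_j$, with $l-j$ further links. The resulting arrivals are $l$-visits, so they occur no later than $a_l$. Hence
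\begin{equation}\label{eq:cover}
\text{at least $\min\{n,l-j+1\}$ nodes have a visit during $[a_j,a_l]$.}
\end{equation}
Define visits and times $a_j'$ for the second token in the same way.

Merge the two sequences into one nondecreasing list $c_0,\dots,c_{2nR+1}$. All its terms lie in an interval of length at most $(m+R)\ell$. Therefore one of the $2R$ differences $c_{(g+1)n}-c_{gn}$, $0\le g<2R$, is at most $L$. This gives $n+1$ consecutive terms, the first equal to $t_1$ and the last to $t_2$, with $t_2-t_1\le L$. Let $r$ of them belong to the first token.

Suppose $1\le r\le n$. By \eqref{eq:cover}, during $[t_1,t_2]$ the first token has visits at $r$ or more nodes and the second at $n+1-r$ or more. So some node has a visit of each. By staying there, each token is at this node at time $t_2$ with probability at least $\alpha^{nR+L}$.

Otherwise we may assume by symmetry that $r=n+1$. Then the first token has a visit at every node during $[t_1,t_2]$, and $h_F^{s,t_1}(p)\ge\alpha^{nR}$. By Lemma \ref{lem:follow}, some place $q\notin F$ satisfies
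\[
K^{s,t_1}(p',q)\ge\frac{\alpha^{nR+n}}{n+m}.
\]
If $q$ is a node, or a link that delivers in $[t_1,t_2)$, then a token at $q$ at time $t_1$ is at a determined node at a determined time in $[t_1,t_2]$. We let both tokens wait at that node until $t_2$, as before. If $q$ is a link that is silent in $[t_1,t_2)$, we use the visit of the first token at the tail of $q$, and let it enter $q$ at the next wake-up of the tail. The link cannot deliver while its tail sleeps, so the second token is still in it. After this step the two tokens are both in $q$ or both at its head. The step occurs in the last period at the latest. In every case both probabilities are at least $\beta$.
\end{proof}

When some link outside $F$ is slow, its buffer serves as a meeting place, and the block lengths play no role.

\begin{lemma}\label{lem:slow}
Let $s<\nu_k$ and let $F$ be silent in $[s,\nu_{k+m})$. Suppose that every link outside $F$ delivers in $[s,\nu_k)$, and that one of them is silent in $[\nu_k,\nu_{k+m})$. Then $[s,\nu_{k+m})$ has a subinterval that is $\alpha^{n+1}$-merging outside $F$.
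\end{lemma}

\begin{proof}
Let $S_j$ be the set of links outside $F$ that are silent in $[\nu_k,\nu_{k+j})$. We have $S_0\supseteq\dots\supseteq S_m\ne\emptyset$ and $|S_0|\le m$, so $S_j=S_{j+1}$ for some $j<m$. Among the links of $S_j$, let $e$ be one whose last delivery before $\nu_k$ is earliest, and let $s'\ge s$ be the step of that delivery. Then $e$ is silent in $[s'+1,\nu_{k+j+1})$.

Every link outside $F$ delivers in $[s',\nu_{k+j})$. For links in $S_j$ this follows from the choice of $e$, and for the others from the definition of $S_j$. A token at a node stays there in step $s'$ with probability at least $\alpha$. Hence a token at any $p\notin F$ at time $s'$ is, with probability at least $\alpha$, at a determined node at a determined time in $[s'+1,\nu_{k+j}]$. Lemma \ref{lem:steer}(b) now gives $K^{s',\nu_{k+j+1}}(p,e)\ge\alpha^{n+1}$.
\end{proof}

We now combine these facts into a bound that holds at every place other than a dead link, including the links that are in the middle of an outage.

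\begin{lemma}\label{lem:contract}
Assume \eqref{eq:growth}, and let $t_0$ be a time from which $\cD$ is silent. There is a time $v>t_0$, not depending on $x^0$, with the following property. If $x_p^{t_0}\ge0$ for all $p\notin\cD$, then every place $q\notin\cD$ that is occupied at time $v$ satisfies
\[
z_q^v\ge\gamma Z_{\cD}^{t_0},\qquad\text{where }\gamma=\tfrac12\alpha^{nm}.
\]
\end{lemma}

\begin{proof}
Note that $x_p^t\ge0$ for all $p\notin\cD$ and $t\ge t_0$. Choose $c\in(0,2)$ with $\lambda_k\le c\log_{\Delta+1}k$ for all large $k$, and an integer $R$ with $\theta=(1+m/R)c/2<1$. For large $N$, each of the periods $N+1,\dots,2N$ has length at most $\ell=c\log_{\Delta+1}(2N)$. The corresponding $\beta$ of Lemma \ref{lem:prompt} is a constant multiple of $N^{-\theta}$. Put
\[
W=(m+R+1)\lceil1/\beta\rceil,\qquad Q=2\lceil\ln^2N\rceil+2.
\]
Since $\theta<1$ and $\alpha^{2\ell}=(2N)^{-2c}$, we can fix $N$ so large that
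\begin{equation}\label{eq:N}
Q^mW\le N,\qquad \exp(-\alpha^{2n+1}\ln^2N)\le\frac{\alpha^{2\ell}}{2(n+m)},
\end{equation}
and that every link outside $\cD$ delivers in $[t_0,\nu_N)$.

\medskip\noindent\emph{Step 1: separating silent links from frequent links.}
Take the periods $N+1,\dots,N+Q^mW$ and divide them into $Q$ consecutive parts with equally many periods. If some link delivers in the whole interval but is silent in one part, replace the interval by that part and repeat. Each replacement enlarges the set of silent links, and this set is never all of $\cE$. So there are at most $m-1$ replacements.

We end with consecutive intervals $I_1,\dots,I_Q$, each made of at least $W$ periods, and a set $F\supseteq\cD$. The set $F$ is silent in all these intervals, and so is removable. Every other link delivers in each of them. Let $u$ and $u'$ be the starting times of $I_1$ and $I_{Q-1}$.

\medskip\noindent\emph{Step 2: choosing $v$.}
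Some place $p^*\notin F$ has $y_{p^*}^{u'}\ge Y_F^{u'}/(n+m)$. A token at $p^*$ at time $u'$ first finds itself at a node at a deterministic time $t^*$, no later than the end of $I_{Q-1}$. Let $k$ be least with $\nu_k\ge t^*$, and set $v=\nu_{k+1}$. Then $v-t^*\le2\ell$, and $F$ is silent in $[u,v)$.

We claim that this token can be at any place that is occupied at time $v$. By Lemma \ref{lem:steer}(a) it can reach any node by the start of the last block before $v$, and it can wait there. If $q$ is an occupied link, consider the last wake-up of its tail before $v$, which lies in that last block. The link $q$ does not deliver at this step, since it would otherwise be empty at time $v$. So the token can enter $q$ then and remain in it. This proves the claim.

Every possible transition has probability at least $\alpha$, and $Y_F^v\le Y_F^{u'}$. Therefore
\begin{equation}\label{eq:ylower}
\frac{y_q^v}{Y_F^v}\ge\frac{\alpha^{2\ell}}{n+m}\qquad\text{for every $q$ occupied at time $v$.}
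\end{equation}

\medskip\noindent\emph{Step 3: the places outside $F$.}
Condition the token on being outside $F$ at time $v$. This gives a Markov chain on $\cP\setminus F$ with transition matrices
\[
\widehat K^{s,t}(p,q)=K^{s,t}(p,q)\,\frac{h_F^{t,v}(q)}{h_F^{s,v}(p)},\qquad u\le s\le t\le v.
\]
Since $h_F^{s,v}(p)\le\max_{q'\notin F}h_F^{t,v}(q')$, Lemma \ref{lem:follow} yields $\widehat K^{s,t}(p,q)\ge\alpha^nK^{s,t}(p,q)$. The total variation distance between two rows of $\widehat K^{s,t}$ is nonincreasing in $t$. Hence an interval $[s,t)$ that is $\beta'$-merging outside $F$ has $\delta(\widehat K^{s,t})\le1-\alpha^n\beta'$.

Consider $I_{2j-1}\cup I_{2j}$, where $1\le j\le\lceil\ln^2N\rceil$. If a link outside $F$ is silent for $m$ consecutive periods of $I_{2j}$, Lemma \ref{lem:slow} bounds $\delta$ over this union by $1-\alpha^{2n+1}$. If not, Lemma \ref{lem:prompt} applies to $\lceil1/\beta\rceil$ disjoint subintervals of $I_{2j}$ and gives the bound $(1-\alpha^n\beta)^{1/\beta}$. Both bounds are at most $\exp(-\alpha^{2n+1})$. Multiplying them over $j$ and using \eqref{eq:N}, we obtain
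\begin{equation}\label{eq:delta}
\delta(\widehat K^{u,v})\le\frac{\alpha^{2\ell}}{2(n+m)}.
\end{equation}

For $q\notin F$ we have $x_q^v=\sum_{p\notin F}x_p^uh_F^{u,v}(p)\widehat K^{u,v}(p,q)$. The weights $x_p^uh_F^{u,v}(p)$ are nonnegative and sum to $X_F^v$, and the same holds for $y$. Thus
\[
x_q^v\ \ge\ X_F^v\min_{p\notin F}\widehat K^{u,v}(p,q)\ \ge\ X_F^v\Big(\frac{y_q^v}{Y_F^v}-\delta(\widehat K^{u,v})\Big).
\]
Together with \eqref{eq:ylower} and \eqref{eq:delta}, this shows that
\begin{equation}\label{eq:live}
z_q^v\ge\tfrac12Z_F^v\qquad\text{for every $q\notin F$ occupied at time $v$.}
\end{equation}

\medskip\noindent\emph{Step 4: the links of $F\setminus\cD$.}
List these links as $e_1,\dots,e_f$, where $0\le f\le m-1$. Let $s_j-1$ be the last step before $u$ at which $e_j$ delivers, and order the list so that $s_1\le\dots\le s_f$. Put $s_0=t_0$, $s_{f+1}=v$ and $F_j=\cD\cup\{e_1,\dots,e_j\}$. The set $F_j$ is removable and silent in $[s_j,v)$, and $e_j$ is empty at time $s_j$. Using Lemma \ref{lem:follow}, we get
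\begin{equation}\label{eq:chain}
Z_{F_j}^{s_{j+1}}\ge\alpha^nZ_{F_j}^{s_j}\quad(0\le j\le f),\qquad
Z_{F_j}^{s_j}=Z_{F_{j-1}}^{s_j}\quad(1\le j\le f).
\end{equation}
In particular $Z_F^v\ge\alpha^{n(f+1)}Z_{\cD}^{t_0}$, so \eqref{eq:live} proves the lemma for $q\notin F$.

It remains to treat $q=e_j$. All the mass in $e_j$ at time $v$ was outside $F_j$ at time $s_j$, so $y_{e_j}^v\le Y_{F_j}^{s_j}$. Now let $p\notin F_j$ be occupied at time $s_j$. Then $p$ is a node, or a link outside $F$, or a link $e_l$ with $s_l>s_j$. In each case a token at $p$ is at a node by the end of $I_1$. By Lemma \ref{lem:steer}(b), with probability at least $\alpha^n$ it is in $e_j$ one period after the end of $I_1$, and it then stays there until $v$. Hence $x_{e_j}^v\ge\alpha^nX_{F_j}^{s_j}$, and \eqref{eq:chain} gives
\[
z_{e_j}^v\ge\alpha^nZ_{F_j}^{s_j}\ge\alpha^{n(j+1)}Z_{\cD}^{t_0}\ge\gamma Z_{\cD}^{t_0}.\qedhere
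\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conv}]
Let $z_{\min}^t$ and $z_{\max}^t$ be the extreme values of $z_p^t$ over the occupied places outside $\cD$. Once $\cD$ is silent, \eqref{eq:flow} expresses each of these ratios as a convex combination of earlier ones. From then on $z_{\min}^t$ is nondecreasing and $z_{\max}^t$ is nonincreasing.

Fix such a time $t_0$. By linearity, we may apply Lemma \ref{lem:contract} with $x$ replaced by $x-z_{\min}^{t_0}y$ and by $z_{\max}^{t_0}y-x$. This gives
\[
z_{\min}^v-z_{\min}^{t_0}\ge\gamma\,(Z_{\cD}^{t_0}-z_{\min}^{t_0}),\qquad
z_{\max}^{t_0}-z_{\max}^v\ge\gamma\,(z_{\max}^{t_0}-Z_{\cD}^{t_0}).
\]
Adding them, we find $z_{\max}^v-z_{\min}^v\le(1-\gamma)(z_{\max}^{t_0}-z_{\min}^{t_0})$. As $\gamma$ does not depend on $t_0$, all estimates converge to a common limit, which is also the limit of $Z_{\cD}^t$. It is a linear function of $x^0$ with coefficients
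\begin{equation}\label{eq:pi}
\pi_i=\lim_{t\to\infty}\frac{h_{\cD}^{0,t}(i)}{\sum_{j\in\cN}h_{\cD}^{0,t}(j)}.
\end{equation}

To bound $\pi_i$, let $x^0$ be the indicator of node $i$. Mass is conserved, so $Z_\emptyset^t=1/n$ for all $t$. List the dead links as $e_1,\dots,e_{|\cD|}$ in the order of the times $s_j$ right after their last deliveries, with $s_j=0$ for a link that never delivers. Put $F_j=\{e_1,\dots,e_j\}$. These sets are removable and the relations \eqref{eq:chain} hold for them, with any sufficiently late time $t$ as the final time. Starting from $Z_{F_1}^{s_1}=1/n$, we obtain $Z_{\cD}^t\ge\alpha^{n|\cD|}/n$. If $\cD=\emptyset$, we have $\pi_i=1/n$ directly.
\end{proof}

\section{Faster Growing Intervals}\label{sec:example}

We now show that the constant in \eqref{eq:growth} is optimal. In our example two waves of mass travel around a circle, half a turn apart. Every link holds the mass it receives from a wave until that wave arrives at its head. The long links therefore do not speed up the waves, but they do help each node to get rid of one wave before the other arrives.

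\begin{theorem}\label{th:example}
Let $n\ge2$, $1\le\Delta\le n/2$ and $\varepsilon>0$. There are a graph on $n$ nodes with all out-degrees equal to $\Delta$, initial values in $\{0,1\}$, and a schedule with the following properties. All nodes are always awake, every link delivers infinitely often, and Assumption \ref{as:conn} holds with nondecreasing $b_k$ and
\[
\lambda_k=2\log_{\Delta+1}k+O(\ln\ln k).
\]
Nevertheless, every node $i$ has
\[
\liminf_{t\to\infty}z_i^t\le\varepsilon,\qquad\limsup_{t\to\infty}z_i^t\ge1-\varepsilon.
\]
\end{theorem}

We first describe the construction. The nodes are the integers modulo $n$, and the links are $(i,i+j)$ for $1\le j\le\Delta$. We call $j$ the \emph{length} of the link. Put $H=n/2$, let $B\ge\max\{6,n\}$ be an even integer to be chosen later, and set
\begin{equation}\label{eq:bk}
b_k=B+2\Big\lceil\frac1n\log_{\Delta+1}\big((k+2)\ln^2(k+2)\big)\Big\rceil.
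\end{equation}
These lengths give the stated growth of $\lambda_k$. Define a clock by
\[
\phi(t)=k-1+\frac{t-\mu_{k-1}}{b_k},\qquad\mu_{k-1}\le t\le\mu_k.
\]
Since each $b_k$ is even, every nonnegative multiple of $1/2$ is a value of the clock. All nodes are awake at all steps, and
\begin{equation}\label{eq:rule}
\text{$(i,i+j)$ fails at step $t$ if and only if }\ (\phi(t+1)-i)\bmod H\in(0,j).
\end{equation}
Every link delivers whenever this remainder is $0$, and so infinitely often. A link of length one delivers at the last step of a block unless the remainder at that step is $1/2$, in which case it delivers at the middle step. Thus Assumption \ref{as:conn} holds.

Represent the nodes at time $0$ by the integers $0,-1,\dots,-(n-1)$. A token started at $-i$ has \emph{offset} $o=0$ if $i<H$, and $o=H$ otherwise. Both offsets occur. We set $x^0=1$ at the nodes with offset $0$, and $x^0=0$ at the others. The \emph{position} of a token is its starting integer plus the total length of the links it has crossed. When it is at a node at time $t$, its \emph{lag} is
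\[
g=\phi(t)-\text{position}-o.
\]
Initially $0\le g\le H-1/2$. We say that the token \emph{defects} when its lag reaches $H$.

Suppose a token is at a node at time $t$ with lag $g\in[0,H)$, and let $g'=g+\phi(t+1)-\phi(t)$. The clock skips no multiple of $1/2$, so $0<g'\le H$. Since $j\le H$ for all links, \eqref{eq:rule} leaves three possibilities.
\begin{itemize}
\item[(i)] The token stays, with probability $\alpha$, and its lag becomes $g'$.
\item[(ii)] It enters a link of length $j\le g'$. The link delivers at once, and the lag becomes $g'-j$.
\item[(iii)] It enters a link of length $j>g'$. It waits there and then arrives at the head with lag $0$.
\end{itemize}
In particular, the lag remains in $[0,H)$ until the token defects.

\begin{lemma}\label{lem:defect}
A token started at any node at time $0$ defects with probability at most
\[
\eta=(4\alpha^{b_1})^{1/2}+\sum_{k\ge1}(4\alpha^{b_k})^H.
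\]
\end{lemma}

\begin{proof}
An \emph{excursion} begins at time $0$, and whenever the token is at a node with lag $0$. It ends when the lag returns to $0$, or (iii) occurs, or the token defects. Consider an excursion that begins with lag $g_0$ at a time in $[\mu_{k-1},\mu_k)$. Write $b=b_k$ and $\kappa=(1-1/b)/\alpha>1$. From this time on, the clock advances by at most $1/b$ per step.

Let $V=\kappa^{bg}$ during the excursion. Afterwards let $V=\kappa^{bH}$ if the excursion ended by defection, and $V=0$ otherwise. Move (i) multiplies $V$ by at most $\kappa$, and the other moves multiply it by at most $\kappa^{1-b}$. Since $b\ge6$,
\[
\alpha\kappa+\kappa^{1-b}\le1-\frac1b+3\cdot2^{1-b}\le1.
\]
So $V$ is a nonnegative supermartingale, and the excursion ends by defection with probability at most
\[
\kappa^{-b(H-g_0)}\le(4\alpha^b)^{H-g_0},
\]
where we used $(1-1/b)^{-b}\le4$. The first excursion has $H-g_0\ge1/2$. Every other one begins with $g_0=0$, at a time when $\phi(t)-o$ is an integer. There is one such time in each block, and a union bound finishes the proof.
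\end{proof}

\begin{proof}[Proof of Theorem \ref{th:example}]
By \eqref{eq:bk}, we have $\alpha^{Hb_k}\le\alpha^{HB}/((k+2)\ln^2(k+2))$. Hence $\eta\to0$ as $B\to\infty$. Choose $B$ so that $n\eta\le\varepsilon(1-\eta)\alpha^n$.

Fix an offset $o$ and an integer $k\ge\Delta$. Let $t'$ and $t$ be the times with $\phi(t')=k+o-\Delta$ and $\phi(t)=k+o$. Consider a token with offset $o$ that has not defected by time $t'$. Either it is at a node, with an integer lag $g<H$ and position $k-\Delta-g$, or it is in a link, from which it will arrive with lag $0$ at a position in $(k-\Delta,k]$. Steer it along links of length one to position $k$. This takes at most $n$ links. By (ii) and (iii), each of them either lowers the lag by at least $1-1/B$ or makes it $0$. Since $(g+\Delta)(1-1/B)\ge g$, the token arrives at position $k$ with lag $0$, that is, exactly at time $t$.

It follows from \eqref{eq:flow} that the starting nodes with offset $o$ contribute at least $(1-\eta)\alpha^n$ to the $y$-mass of node $k\bmod n$ at time $t$. A token with the other offset that is at this node at time $t$ has a lag congruent to $H$ modulo $n$, so it has defected. The starting nodes with the other offset thus contribute at most $n\eta$. The estimate of node $k\bmod n$ at time $t$ is therefore at least $1-\varepsilon$ if $o=0$, and at most $\varepsilon$ if $o=H$. As $k$ is arbitrary, the theorem follows.
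\end{proof}

To compare with the constant $1/6$ of \cite{ops}, let $c_n$ be the supremum of all $c$ for which Assumption \ref{as:conn}, the absence of dead links, and the bound $\lambda_k\le c\log_nk$ for large $k$ guarantee average consensus on every graph with $n$ nodes. Theorem \ref{th:conv} with $\Delta=n-1$ and Theorem \ref{th:example} with $\Delta=\lfloor n/2\rfloor$ give
\[
2\le c_n\le\frac{2\ln n}{\ln(\lfloor n/2\rfloor+1)}=2+O\Big(\frac1{\ln n}\Big).
\]
This optimality refers to Assumption \ref{as:conn}. For $\Delta\ge2$ some links in our example are silent for whole blocks, so it does not show that \eqref{eq:growth} is optimal when every link must deliver in every block.

\section{Rooted Graphs and Dead Links}\label{sec:other}

Two hypotheses remain to be examined. The first is strong connectivity. For ordinary consensus with blocks of bounded length, it is enough that the graph of each block have a \emph{root}, meaning a node with a path to every other node \cite{moreau}. Theorem \ref{th:conv} cannot be extended in this way, even for blocks of length one.

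\begin{proposition}\label{pr:root}
Let $n=2$, $x^0=(0,1)$ and $0<\varepsilon<1/2$. There is a schedule in which both nodes are always awake, both links deliver infinitely often, and the graph of every step has a root, but $\max\{z_1^t,z_2^t\}\le\varepsilon$ for infinitely many $t$.
\end{proposition}

\begin{proof}
Divide time into phases. In odd phases the link $(1,2)$ delivers at every step and $(2,1)$ is silent. In even phases the roles are exchanged. If a phase begins at time $t$ and its working link is $e=(i,j)$, then after $L\ge1$ steps
\[
x_i^{t+L}=2^{-L}x_i^t,\qquad x_j^{t+L}=2^{-L}\big(x_j^t+2x_e^t+Lx_i^t\big),
\]
and likewise for $y$. So $z_i$ is constant during the phase, and $z_j^{t+L}\to z_i^t$ as $L\to\infty$. Make phase $k$ long enough that the two estimates differ by at most $\varepsilon2^{-k}$ at its end. Since $z_1^0=0$, both are then at most $\varepsilon$ at the end of every phase.
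\end{proof}

The second hypothesis, needed only for the exact average, is that no link is dead. For links that never deliver, the worst distortion of the weights can be found exactly on every graph.

\begin{proposition}\label{pr:bias}
Let $F$ be a removable set and let $i\ne j$ be nodes. Consider all schedules satisfying Assumption \ref{as:conn} and \eqref{eq:growth}, for some block lengths, in which the links of $F$ never deliver and no other link is dead. Over these schedules,
\[
\inf\frac{\pi_i}{\pi_j}=\chi_F(i,j).
\]
\end{proposition}

\begin{proof}
The inequality $\pi_i/\pi_j\ge\chi_F(i,j)$ follows from \eqref{eq:pi} and \eqref{eq:harnack}.

For the converse, let node $j$ sleep during the first $L$ steps. Apart from this, let all nodes be awake at all steps, and let every link outside $F$ deliver whenever its tail is awake. The hypotheses hold with $b_1=L+1$ and $b_k=1$ for $k\ge2$. At time $L$, a token started at $j$ is still at $j$. A token started at $i$ is at $j$ with probability at most $\chi_F(i,j)$, and the probability $\varepsilon_L$ that it is neither at $j$ nor in $F$ tends to $0$ as $L\to\infty$. By Lemma \ref{lem:follow}, for $t\ge L$,
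\[
h_F^{0,t}(i)\le\big(\chi_F(i,j)+\alpha^{-n}\varepsilon_L\big)h_F^{L,t}(j)
=\big(\chi_F(i,j)+\alpha^{-n}\varepsilon_L\big)h_F^{0,t}(j).
\]
Now let $t\to\infty$, use \eqref{eq:pi}, and let $L\to\infty$.
\end{proof}

If $i$ is the tail of a link of $F$, then $\chi_F(i,j)<1$. Hence a single dead link can already move the limit away from the average.

\section{Conclusion}\label{sec:concl}

Robust asynchronous push-sum does not need every link to work regularly. Strongly connected blocks that satisfy \eqref{eq:growth} force agreement, and the agreed value is the average as long as no link stops delivering for good. For out-degrees at most $n/2$, the constant $2$ in \eqref{eq:growth} is the best possible under this connectivity assumption. Rooted graphs are not sufficient, and the worst bias caused by links that never deliver is given by a hitting probability of the simple random walk.

We have not settled the boundary case $\lambda_k=2\log_{\Delta+1}k+O(1)$, or the exact constant when $\Delta>n/2$. It would also be of interest to find the critical constant under Assumption \ref{as:conn} for each individual graph.

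\begin{thebibliography}{99}
\small

\bibitem{kempe}
D.~Kempe, A.~Dobra, and J.~Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{Proc. 44th IEEE Symposium on Foundations of Computer Science}, 2003, pp. 482--491.

\bibitem{nedic}
A.~Nedi\'c and A.~Olshevsky, ``Distributed optimization over time-varying directed graphs,'' \emph{IEEE Transactions on Automatic Control}, vol.~60, no.~3, pp. 601--615, 2015.

\bibitem{hendrickx}
B.~Gerencs\'er and J.~M. Hendrickx, ``Push sum with transmission failures,'' arXiv:1504.08193, 2015.

\bibitem{hadjicostis}
C.~N. Hadjicostis, N.~H. Vaidya, and A.~D. Dom\'inguez-Garc\'ia, ``Robust distributed average consensus via exchange of running sums,'' \emph{IEEE Transactions on Automatic Control}, vol.~61, no.~6, pp. 1492--1507, 2016.

\bibitem{gerencser}
B.~Gerencs\'er and L.~Gerencs\'er, ``Tight bounds on the convergence rate of generalized ratio consensus algorithms,'' arXiv:1901.11374, 2019.

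\bibitem{szemeredi}
B.~Gerencs\'er and L.~Szemer\'edi, ``Convergence rate analysis of ratio consensus algorithms with column-allowable matrices,'' arXiv:2605.28455, 2026.

\bibitem{su}
L.~Su, ``On the convergence rate of average consensus and distributed optimization over unreliable networks,'' arXiv:1606.08904, 2016.

\bibitem{bof}
N.~Bof, R.~Carli, and L.~Schenato, ``Average consensus with asynchronous updates and unreliable communication,'' \emph{IFAC-PapersOnLine}, vol.~50, no.~1, pp. 601--606, 2017.

\bibitem{spiridonoff}
A.~Spiridonoff, A.~Olshevsky, and I.~Ch. Paschalidis, ``Robust asynchronous stochastic gradient-push: Asymptotically optimal and network-independent performance for strongly convex functions,'' \emph{Journal of Machine Learning Research}, vol.~21, 2020. arXiv:1811.03982.

\bibitem{lorenz}
J.~Lorenz, ``Convergence to consensus in multiagent systems and the lengths of inter-communication intervals,'' arXiv:1101.2926, 2011.

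\bibitem{moreau}
L.~Moreau, ``Stability of multiagent systems with time-dependent communication links,'' \emph{IEEE Transactions on Automatic Control}, vol.~50, no.~2, pp. 169--182, 2005.

\bibitem{ops}
A.~Olshevsky, I.~Ch. Paschalidis, and A.~Spiridonoff, ``Fully asynchronous push-sum with growing intercommunication intervals,'' arXiv:1802.08634, 2018.

\bibitem{delmoral}
P.~Del~Moral and A.~Guionnet, ``On the stability of interacting processes with applications to filtering and genetic algorithms,'' \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, vol.~37, no.~2, pp. 155--194, 2001.

\bibitem{champagnat}
N.~Champagnat and D.~Villemonais, ``Exponential convergence to quasi-stationary distribution and $Q$-process,'' \emph{Probability Theory and Related Fields}, vol.~164, pp. 243--283, 2016.

\bibitem{degree}
A.~Olshevsky and J.~N. Tsitsiklis, ``Degree fluctuations and the convergence time of consensus algorithms,'' arXiv:1104.0454, 2011.

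\bibitem{seneta}
E.~Seneta, \emph{Non-negative Matrices and Markov Chains}. Springer, 2006.

\end{thebibliography}
\end{document}
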